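# An Exponential Lower Bound for Gradient Projection on the Clique Relaxation in Wireless Network Scheduling

Claude

*Autonomous unpublished manuscript*

***Abstract*—Paschalidis, Huang and Lai schedule a wireless network by applying dual gradient projection, with a logarithmic barrier, to the clique relaxation of the Maximum Weighted Independent Set (MWIS) problem. We show that this method can need exponentially many iterations to find the optimum even when the optimum is unique and integral. Our conflict graphs are outerplanar unit disk graphs with $N$ nodes, degree three and integer weights at most 350. From the prescribed starting point, and with a common stepsize no larger than the inverse Lipschitz bound of the gradient, every sequence of barrier parameters needs $\Omega(4^{N/9})$ iterations. With any symmetric concave response in place of the barrier, $\Omega(2^{N/9})$ are still needed. On perfect graphs of bounded degree, with a unique MWIS and integer weights bounded by $W\ge N$, the best such method takes $\Theta(N^2\log W)$ iterations in the worst case.**

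***Index Terms*—Wireless scheduling, independent sets, clique relaxation, barrier methods, lower bounds, perfect graphs.**

## I. Introduction

Interference in a wireless network is commonly described by a conflict graph $\mathscr G=(\mathscr V,\mathscr E)$. Its $N$ nodes are the links, and two nodes are adjacent if the links cannot transmit together. Activating an MWIS in every slot, with queue-dependent weights, achieves maximum throughput [2].

Paschalidis, Huang and Lai [1] approach the MWIS through its clique relaxation. They add a logarithmic barrier with parameter $\epsilon$, run gradient projection on the dual by message passing, and repeatedly reduce $\epsilon$. An estimation phase then decides the variables that remain fractional. For fixed $\epsilon$, they prove that accuracy $\sigma$ takes $O(1/\sigma)$ iterations. They point out that this is only pseudo-polynomial, since a polynomial bound would depend on $\log(1/\sigma)$.

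The appeal of the method is that the relaxation is often tight. It always is on perfect graphs, and it very nearly is in the experiments of [1]. We therefore ask how quickly the method finds a unique integral optimum when its parameters are chosen in the best possible way.

Our main result is that this can take exponential time, even with bounded integer weights and degree three. The bound holds for every sequence of barrier parameters and every sequence of stepsizes in the standard range, including sequences chosen with full knowledge of the instance. It also survives replacing the barrier by binary entropy or by a centered quadratic. Thus the time needed to find the optimum is not bounded by any polynomial in $N$ and the largest weight. This does not contradict [1], whose rate concerns the objective value, but it rules out the natural strengthenings of that rate.

Perfect graphs behave differently. For bounded degree and a unique MWIS, halving $\epsilon$ at fixed intervals finds the optimum in $O(N^2\log(NW))$ iterations, where $W$ bounds the integer weights. A line network requires $\Omega(N^2\log W)$ iterations for all parameter choices in the same range. A primal-dual iteration with the same communication pattern reduces the count to $O(N\log(NW))$.

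Sec. II reviews earlier work and Sec. III defines the methods we study. Sec. IV presents the exponential lower bound and Sec. V treats perfect graphs. Conclusions are in Sec. VI, and the proofs are collected in Sec. VII.

**Notational Conventions:** Vectors and matrices are boldface, and a prime denotes transposition. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $[t]_+=\max\{t,0\}$. Inequalities, maxima and minima of vectors are componentwise. Iterations are counted in exact arithmetic.

## II. Related Work

Dual message passing for the edge relaxation of MWIS appears in [3], and an entropic coordinate method for the clique relaxation appears in [4]. Weed [5] and Lee, Pacchiano and Jordan [6] study when entropic smoothing recovers the optimum of a linear program (LP). Their guarantees depend on the objective gap between the best and second-best vertices. Our examples show that a unique integral optimum and small integer weights do not suffice for fast recovery by gradient projection. This obstacle is separate from the failure of persistency for the clique relaxation [7], which concerns fractional optima.

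Průša and Werner [8] show that several combinatorial LP relaxations can encode arbitrary LPs. Repeated doubling, which we also use, is a standard ingredient of such encodings. These reductions do not bound the number of iterations of a given method. Allamigeon et al. [9] prove an exponential bound for log-barrier interior point methods, using coefficients of exponential bit length. We know of no earlier exponential bound for the iteration of [1] that holds for every parameter sequence. Our proof uses the observation of Crandall and Tartar [10] that an order-preserving conservative map is nonexpansive in $\ell_1$.

Several first-order methods for LP converge linearly, at rates governed by total unimodularity [11], circuit imbalance [12], or instance-dependent condition measures [13]. Perfect graphs of bounded degree can have exponential circuit imbalance (Sec. V), so the first two approaches do not give our upper bounds. We use a proximity argument in the tradition of Tardos [14]. Its truncation of dual multipliers resembles that of Straszak and Vishnoi [15], and its use across stages follows $\epsilon$-scaling [16]. MWIS on perfect graphs has long been solvable in polynomial time by centralized methods [17]. A recent algorithm for coloring these graphs is in [18].

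## III. Background Material and the Gradient Projection Method

Let $D$ be the degree of $\mathscr G$, and let the weights satisfy $0<w_i\le W$. Let $\mathscr S$ be the set of maximal cliques, $m=|\mathscr S|$, and $\mathbf A$ the clique-node incidence matrix. If $K$ is the largest number of cliques in $\mathscr S$ containing one node, then

$$K\le 2^D,\qquad m\le KN,\qquad \|\mathbf A\|^2\le (D+1)K.$$

The clique relaxation is

$$\max\{\mathbf w'\mathbf x:\ \mathbf A\mathbf x\le\mathbf 1,\ \mathbf 0\le\mathbf x\le\mathbf 1\}. \tag{1}$$

Its feasible polytope is integral when $\mathscr G$ is perfect. If $\mathscr S$ is replaced by the set of edges, we obtain the edge relaxation, whose polytope is half-integral [19].

For clique prices $\boldsymbol\theta\ge\mathbf 0$, put

$$\mathbf a(\boldsymbol\theta)=\mathbf w-\mathbf A'\boldsymbol\theta,\qquad L(\mathbf x,\boldsymbol\theta)=\mathbf w'\mathbf x+\boldsymbol\theta'(\mathbf 1-\mathbf A\mathbf x).$$

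The dual function of (1) is

$$q_0(\boldsymbol\theta)=\max_{\mathbf x\in[0,1]^N}L(\mathbf x,\boldsymbol\theta)=\mathbf 1'\boldsymbol\theta+\sum_i[a_i(\boldsymbol\theta)]_+ .$$

We call $\Delta(\boldsymbol\theta)=q_0(\boldsymbol\theta)-\min q_0$ the *dual error*.

A *response* is a nondecreasing Lipschitz function $\phi:\mathbb R\to[0,1]$ that is concave on $[0,\infty)$ and satisfies $\phi(a)+\phi(-a)=1$. An *admissible run* is a sequence

$$\begin{aligned}
\theta_j^{(0)}&=\max_{i\in\mathscr C_j}w_i,\qquad \mathscr C_j\in\mathscr S,\\
x_i^{(n)}&=\phi_n\big(a_i(\boldsymbol\theta^{(n)})\big),\\
\boldsymbol\theta^{(n+1)}&=\big[\boldsymbol\theta^{(n)}-\gamma_n(\mathbf 1-\mathbf A\mathbf x^{(n)})\big]_+ ,
\end{aligned}\tag{2}$$

where $\phi_n$ is a response with Lipschitz constant $\Lambda_n$, and

$$\gamma_n>0,\qquad \gamma_n\Lambda_n\|\mathbf A\|^2\le1. \tag{3}$$

Here $\Lambda_n\|\mathbf A\|^2$ is the usual Lipschitz bound for the gradient. The choices of $\phi_n$ and $\gamma_n$ may depend on the whole instance and on the history.

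The barrier $\epsilon(\log x+\log(1-x))$ yields the response $\phi^\epsilon(a)=x$, where $x\in(0,1)$ solves

$$\frac a\epsilon=\frac1{1-x}-\frac1x .$$

Its derivative is $1/\big(\epsilon(x^{-2}+(1-x)^{-2})\big)$. This is at most $1/(8\epsilon)$ and decreases for $a\ge0$. If $r\ge0$ and $y=\phi^\epsilon(-r)$, then $ry=\epsilon\big(1-y/(1-y)\big)$. Hence

$$r\,\phi^\epsilon(-r)\ \text{ is nondecreasing in } r\ge 0 \text{ and is at most }\epsilon. \tag{4}$$

A *barrier run* is an admissible run in which every $\phi_n$ has the form $\phi^{\epsilon_n}$. The algorithm of [1, Fig. 1], continued from its current prices whenever $\epsilon$ changes, is a barrier run for all stepsizes allowed by [1, Thm. IV.3]. Other responses include the logistic function and the clipping of $1/2+a/\epsilon$ to $[0,1]$. These arise from binary entropy and from a centered quadratic, respectively.

Suppose (1) has a unique optimum $\mathbf x^*$ and that it is integral. We say that iteration $n$ *identifies* $\mathbf x^*$ if $|x_i^{(n)}-x_i^*|<1/2$ for every $i$. Define the *margin* of node $i$ to be $a_i$ if $x_i^*=1$, and $-a_i$ otherwise. Since $\phi_n(0)=1/2$, identification requires all margins to be positive.

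## IV. The Exponential Lower Bound

The graph $\mathscr G_k$ has nodes $s_0,\dots,s_k,z$ and $k$ blocks. Block $\ell$ joins $s_{\ell-1}$ to $s_\ell$ and has eight nodes of its own, named $b,\bar b,c,\bar c,d,\bar d,e,f$. Table I lists its maximal cliques from left to right. After the last block comes the clique $\{s_k,z\}$, which is *forward* and has *base price* 2.

**TABLE I. The maximal cliques of block $\ell$.**

| Position | Cliques | Kind | Base price |
|---|---|---|---|
| $6\ell-5$ | $\{s_{\ell-1},b,\bar b\}$ | forward | 2 |
| $6\ell-4$ | $\{b,c\},\{\bar b,\bar c\}$ | backward | 348 |
| $6\ell-3$ | $\{c,d\},\{\bar c,\bar d\}$ | forward | 2 |
| $6\ell-2$ | $\{d,e\},\{\bar d,e\}$ | backward | 34 |
| $6\ell-1$ | $\{e,f\}$ | forward | 2 |
| $6\ell$ | $\{f,s_\ell\}$ | backward | 348 |

Node $z$ has weight 1. The weight of every other node is the sum of the base prices of its cliques. Thus $s_0$ has weight 2, nodes $d,\bar d$ have weight 36, nodes $e$ have weight 70, and the rest have weight 350. Let $\mathscr I$ consist of all nodes named $s,c,\bar c$ or $e$. Each maximal clique contains exactly one node of $\mathscr I$.

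The graph has $N=9k+2$ nodes and degree three, and it is outerplanar. It is also a unit disk graph. To see this, draw each cycle $b\,c\,d\,e\,\bar d\,\bar c\,\bar b$ as a regular heptagon of side one. Erect the triangle outward on $b\bar b$, and place the remaining unit edges along a common axis of symmetry.

Applying $\mathbf A$ to the incidence vector of one heptagon shows that $\|\mathbf A\|^2\ge4$. Admissible runs therefore satisfy $\gamma_n\Lambda_n\le1/4$.

By symmetry, two cliques in the same position have equal prices throughout a run. We consider only such symmetric prices. Let $J=6k+1$ be the position of $\{s_k,z\}$. For $1\le j\le J$, define

$$u_j=\begin{cases}\text{price}-\text{base price},&\text{at a forward position},\\ \text{base price}-\text{price},&\text{at a backward position}.\end{cases}$$

Let $r_j$ be the margin of the nodes between positions $j$ and $j+1$, with $r_0$ belonging to $s_0$ and $r_J$ to $z$. With the conventions $u_0=0$ and $u_{J+1}=-1$, Table I gives

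$$r_j=\alpha_ju_j-u_{j+1},\qquad 0\le j\le J, \tag{5}$$

where $\alpha_j=2$ for $j=6\ell-2$ and $\alpha_j=1$ otherwise.

Put $\psi(r)=\phi(-r)$. A node with margin $r$ takes the value $1-\psi(r)$ if it is in $\mathscr I$, and $\psi(r)$ otherwise. Before projection, iteration (2) is therefore

$$F_j(\mathbf u)=u_j+\gamma\big(\beta_j\psi(r_j)-\psi(r_{j-1})\big), \tag{6}$$

where $\beta_j=2$ at the triangles and $\beta_j=1$ elsewhere. Projection then clips each coordinate to the interval in which its price is nonnegative.

The first lemma reduces our task to keeping the last price high.

**Lemma IV.1** *The incidence vector $\mathbf x^*$ of $\mathscr I$ is the unique optimum of (1) on $\mathscr G_k$. If symmetric prices $\boldsymbol\theta\ge\mathbf 0$ have $u_J\ge1$, then some margin is negative and $\Delta(\boldsymbol\theta)\ge2^{-k}$.*

The second lemma describes the opening iterations.

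**Lemma IV.2** *For every admissible run on $\mathscr G_k$ there is an $n_0\le\infty$ such that $u_J^{(n)}\ge1$ for $n<n_0$ and, if $n_0$ is finite, $u_j^{(n_0)}\ge33$ for all $1\le j\le J$.*

To measure the subsequent descent, set $\kappa_1=2^{-k}$ and $\kappa_{j+1}=\beta_j\kappa_j$, so that $\kappa_J=1$. For a reference vector $\mathbf v\in[0,33]^J$, define the *deficit*

$$\Phi(\mathbf u)=\sum_{j=1}^J\kappa_j[v_j-u_j]_+ .$$

**Lemma IV.3** *One admissible iteration increases $\Phi$ by at most*

$$\gamma\sum_{j=1}^J\kappa_j\Big[\psi\big(r_{j-1}(\mathbf v)\big)-\beta_j\psi\big(r_j(\mathbf v)\big)\Big]_+ . \tag{7}$$

The bound (7) does not depend on the current prices. We will choose $\mathbf v$ so that only one of its terms can be positive, and that term has exponentially small weight $\kappa_j$. This yields our main result, proved in Sec. VII-D.

**Theorem IV.4** *Let $k\ge2$ and consider any admissible run on $\mathscr G_k$.*

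*(a) If $n\le2^k/8$, then iteration $n$ does not identify $\mathbf x^*$, and $\Delta(\boldsymbol\theta^{(n)})\ge2^{-k}$.*

*(b) If the run is a barrier run, the same holds for all $n\le4^k/6$.*

In terms of $\sigma=2^{-k}$, part (b) says that dual error below $\sigma$ requires $\Omega(1/\sigma^2)$ iterations on a graph with $O(\log(1/\sigma))$ nodes. So the $O(1/\sigma)$ rate of [1] for fixed $\epsilon$ does not extend to the relaxation itself. The next, standard, estimate shows that this lower bound on the dual error is tight to within a factor $O(N^2)$ in the number of iterations.

**Proposition IV.5** *On any graph, the barrier run with constant $\epsilon=\sigma/(10N)$ and $\gamma=8\epsilon/\|\mathbf A\|^2$ has $\Delta(\boldsymbol\theta^{(n)})\le\sigma$ for some $n\le2mN\|\mathbf A\|^2W^2/\sigma^2$.*

## V. Perfect Graphs

Let $\delta$ be the smallest positive slack of an inequality of (1) at a vertex of its polytope. It does not depend on the weights. We have $\delta=1$ for perfect graphs and $\delta\ge1/2$ for half-integral polytopes. Put

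$$H=(K+1)\sqrt m/\delta.$$

**Lemma V.1** *For all real weights and all $\boldsymbol\theta\ge\mathbf 0$, there is a minimizer $\boldsymbol\theta^*\ge\mathbf 0$ of $q_0$ with*

$$\|\boldsymbol\theta-\boldsymbol\theta^*\|_\infty\le(K+1)\Delta(\boldsymbol\theta)/\delta .$$

*In particular, $\|\boldsymbol\theta-\boldsymbol\theta^*\|\le H\Delta(\boldsymbol\theta)$.*

The distance still to be traveled thus shrinks with the error, and every stage of the barrier method can have the same length.

**Theorem V.2** *Fix $0<\nu\le8/\|\mathbf A\|^2$ and $T=\lceil2560H^2N/\nu\rceil$. Consider the barrier run that starts with $\epsilon=mW/N$, uses $\gamma=\nu\epsilon$, and halves $\epsilon$ after every $T$ iterations. At the end of the stage with parameter $\epsilon$:*

*(a) the dual error is at most $2N\epsilon$;*

*(b) if $\mathscr G$ is perfect, the weights are integers, the MWIS is unique and $N\epsilon<1/4$, then the optimum is identified.*

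Fix $D$, and choose $\nu$ depending only on $D$. Then dual error $\sigma\le W$ is reached in $O(N^2\delta^{-2}\log(2NW/\sigma))$ iterations. Under the hypotheses of (b), identification takes $O(N^2\log(NW))$ iterations.

Degree three in Thm. IV.4 is the least possible for slow convergence of the dual error, because $\delta\ge1/2$ when $D\le2$. Part (a) also holds, with the same proof, for any family $\mathscr S$ of cliques covering $\mathscr V$. Hence the edge relaxation of $\mathscr G_k$ reaches dual error below $2^{-k}$ in $O(N^3)$ iterations. Replacing the edges of its $k$ triangles by clique constraints makes the count exponential.

The bound for perfect graphs is attained by a line network under node-exclusive interference, whose conflict graph is a path.

**Theorem V.3** *Let $k\ge2$ and $W\ge7$. Give the last node of a path on $N=2k+1$ nodes weight 1, and all other nodes weight $W$. The MWIS is unique, and no admissible run identifies it at an iteration $n\le\frac12k^2\ln(W/6)$.*

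For fixed $D\ge2$ and $W\ge N$, the two theorems determine the worst-case order $N^2\log W$. Leaving the family (2) saves a factor of $N$. In the primal-dual iteration of Chambolle and Pock [20], each node still sends one number to its neighbors per iteration.

**Corollary V.4** *On perfect graphs of fixed degree, with integer weights and a unique MWIS, a restarted Chambolle–Pock iteration finds the MWIS in $O(N\log(NW))$ iterations.*

No message-passing algorithm can do better than order $N$, for the usual reason. On a path with an even number of nodes and weights $(2,4,\dots,4,w_N)$, the unique MWIS contains the first node if $w_N=1$ and omits it if $w_N=3$.

Finally, we justify the remark on circuit imbalance in Sec. II. The clique matrix of $\mathscr G_k$ has a one-dimensional kernel, whose entries at $s_0$ and $z$ have absolute ratio $2^k$. Listing the nodes from left to right embeds $\mathscr G_k$ in the square of a path. To that square, add one node for each maximal clique of $\mathscr G_k$, adjacent exactly to that clique. The resulting graph is chordal, hence perfect, and has degree at most seven. Its clique matrix contains that of $\mathscr G_k$ as a submatrix.

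## VI. Conclusions

Tightness of the clique relaxation on a given instance does not make gradient projection fast. On unit disk graphs of degree three with bounded weights, every admissible run can need exponentially many iterations to identify a unique integral optimum. On perfect graphs of bounded degree, with integer weights and a unique MWIS, the best admissible runs take $\Theta(N^2\log W)$ iterations in the worst case for $W\ge N$.

The lower bounds concern the first phase of [1]. They do not prevent an estimation phase from producing a good schedule before that phase converges. They also do not cover momentum, clique-dependent stepsizes, steps that violate (3), or arbitrary starting prices.

## VII. Proofs

### A. Proof of Lemma IV.1

Every maximal clique meets $\mathscr I$ exactly once, so $\mathbf 1'\boldsymbol\theta=\sum_{i\in\mathscr I}(w_i-a_i)$. It follows that

$$q_0(\boldsymbol\theta)-\mathbf w'\mathbf x^*=\sum_{i\in\mathscr V}[-\text{margin of }i]_+ . \tag{8}$$

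Set $\omega_0=1$ and $\omega_j=\omega_{j-1}/\alpha_j$. Then $\omega_J=2^{-k}$, and (5) telescopes to

$$\sum_{j=0}^{J-1}\omega_jr_j=-2^{-k}u_J,\qquad \sum_{j=0}^{J}\omega_jr_j=2^{-k}. \tag{9}$$

Let $\rho=2^{-k}/\sum_{j=0}^J\omega_j>0$. Starting from $u_{J+1}=-1$, define $u_j=(u_{j+1}+\rho)/\alpha_j$ for $j=J,\dots,1$. Then all $u_j\ge-1$ and $r_1=\dots=r_J=\rho$. By (9), also $r_0=\rho$. Reading (5) from left to right now shows that all $u_j\le0$.

The corresponding prices are therefore nonnegative, and all margins are positive. By (8), these prices and $\mathbf x^*$ are optimal. Every optimum of (1) maximizes $L(\cdot,\boldsymbol\theta)$ over the cube at these prices. That maximizer is unique because no $a_i$ vanishes.

Finally, suppose $u_J\ge1$. Since $0<\omega_j\le1$, the first identity in (9) gives $\sum_j[-r_j]_+\ge2^{-k}$. The second claim follows from (8). ∎

### B. Proof of Lemma IV.2

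We first note that the iteration preserves order in the coordinates $\mathbf u$. Since $\psi$ is nonincreasing, $F_j$ is nondecreasing in $u_{j-1}$ and $u_{j+1}$. It is nondecreasing in $u_j$ because

$$\gamma\Lambda(\alpha_j\beta_j+1)\le3\gamma\Lambda\le1.$$

Clipping also preserves order.

Initially, the cliques $\{d,e\}$ and $\{\bar d,e\}$ have price 70, and all others have price 350. For $h\ge0$, let $P(h)$ be the following statement:

- every forward price is at least $p=350-2h$;
- every backward price $\theta_j$ is at most $[\theta_j^{(0)}-h]_+$.

Then $P(0)$ holds initially.

Suppose $P(h)$ holds with $h<70$, so that $p>210$. By order preservation, it suffices to bound one iteration from the point where all these inequalities are equalities. At that point, $a_i+p$ has the following values:

| Nodes | $s_0$ | $z$ | $d,\bar d$ | $e$ | all others |
|---|---|---|---|---|---|
| $a_i+p$ | $2$ | $1$ | $h-34$ | $2h-70$ | $h$ |

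Thus $p-70\le-a_i\le p+70$ for all $i$.

Put $\eta(t)=\phi(t)-1/2$ and $\xi=\gamma\eta(p+70)$. Since $p-70\ge(p+70)/2$, concavity gives $\eta(p-70)\ge\eta(p+70)/2$. Therefore

$$\xi/2\le\gamma(1/2-x_i)\le\xi\qquad\text{for all } i.$$

Every forward clique has at least two nodes, so its price falls by at most $2\xi$. Every backward clique has exactly two nodes, so its price falls by at least $\xi$ before projection. Hence $P(h+\xi)$ holds after the iteration.

Let $n_0$ be the first iteration at which this recursion gives $h\ge70$. Before $n_0$, the last price exceeds 210, so $u_J\ge1$. In the step leading to $n_0$ we have $\xi\le(p+70)/4$, so the new forward bound satisfies

$$p-2\xi\ge(p-70)/2\ge70.$$

At $n_0$, the backward prices with base 348 are at most 280, and those with base 34 are zero. Thus every $u_j$ is at least 34. ∎

### C. Proof of Lemma IV.3

By the choice of $\kappa_j$, the weighted sum of (6) telescopes:

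$$\sum_j\kappa_jF_j(\mathbf u)=\sum_j\kappa_ju_j+\gamma\big(\psi(u_J+1)-2^{-k}\psi(-u_1)\big).$$

The last term is nonincreasing in $\mathbf u$. Put $\hat{\mathbf u}=\max\{\mathbf u,\mathbf v\}$. Using order preservation and then this identity, we obtain

$$\begin{aligned}
\sum_j\kappa_j[F_j(\mathbf v)-F_j(\mathbf u)]_+
&\le\sum_j\kappa_j\big(F_j(\hat{\mathbf u})-F_j(\mathbf u)\big)\\
&\le\sum_j\kappa_j(\hat u_j-u_j)=\Phi(\mathbf u).
\end{aligned}$$

Consequently,

$$\Phi(F(\mathbf u))\le\Phi(\mathbf u)+\sum_j\kappa_j[v_j-F_j(\mathbf v)]_+ ,$$

and the last sum is (7). Since $\mathbf v\in[0,33]^J$ corresponds to nonnegative prices, clipping cannot increase any term of $\Phi$. ∎

### D. Proof of Theorem IV.4

Take numbers $\rho_1,\dots,\rho_k\in[0,3]$ with $\rho_k=3$. Define $\mathbf v$ by solving (5) from right to left with the margins

$$r_J(\mathbf v)=3,\qquad r_j(\mathbf v)=\rho_\ell\quad(6\ell-5\le j\le6\ell).$$

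Write $t_\ell=v_{6\ell-5}$ for $1\le\ell\le k+1$. Then $t_{k+1}=v_J=2$. With $t=t_{\ell+1}$ and $\rho=\rho_\ell$, the six entries of block $\ell$, from right to left, are

$$t+\rho,\quad t+2\rho,\quad\frac{t+3\rho}2,\quad\frac{t+5\rho}2,\quad\frac{t+7\rho}2,\quad\frac{t+9\rho}2 .$$

By induction, $0\le t_\ell\le27$ and $\mathbf v\in[0,33]^J$.

At every position other than a triangle, the two margins in (7) are equal and $\beta_j=1$, so the term vanishes. Writing $\rho_0=r_0(\mathbf v)=-t_1\ge-27$, the bound (7) becomes

$$\gamma\sum_{\ell=1}^k2^{\ell-1-k}\big[\psi(\rho_{\ell-1})-2\psi(\rho_\ell)\big]_+ . \tag{10}$$

*(a)* Choose $\rho_\ell=3$ for all $\ell\ge1$. Only the first term of (10) can be positive. It is at most

$$2^{-k}\gamma\big(\psi(-27)-\psi(3)\big)\le30\gamma\Lambda\,2^{-k}<8\cdot2^{-k}.$$

*(b)* Choose $\rho_1=0$ and $\rho_\ell=3\cdot2^{\ell-k}$ for $\ell\ge2$. The first term vanishes because $2\psi(0)=1$. The terms with $\ell\ge3$ vanish because (4) gives $2\psi(2r)\ge\psi(r)$ for $r>0$. The remaining term is at most

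$$2^{1-k}\gamma\big(\psi(0)-\psi(\rho_2)\big)\le2^{1-k}\gamma\Lambda\cdot12\cdot2^{-k}\le6\cdot4^{-k}.$$

In each case $\mathbf v$ is fixed, and the estimate holds at every iteration, whatever parameters that iteration uses.

Now let $n$ lie in the stated range. If $n<n_0$, then $u_J^{(n)}\ge1$ by Lemma IV.2. Otherwise $\Phi(\mathbf u^{(n_0)})=0$, and Lemma IV.3 gives $\Phi(\mathbf u^{(n)})\le1$. Since $\kappa_J=1$ and $v_J=2$, we again have $u_J^{(n)}\ge1$. Lemma IV.1 completes the proof. ∎

### E. Proof of Proposition IV.5

Consider a barrier iteration from $\boldsymbol\theta$ to $\boldsymbol\theta^+$, and put $\mathbf g=\mathbf 1-\mathbf A\mathbf x$. By (4),

$$q_0(\boldsymbol\theta)-L(\mathbf x,\boldsymbol\theta)=\sum_i|a_i|\,\phi^\epsilon(-|a_i|)\le N\epsilon. \tag{11}$$

For any minimizer $\boldsymbol\theta^*$ of $q_0$, it follows that

$$\mathbf g'(\boldsymbol\theta-\boldsymbol\theta^*)=L(\mathbf x,\boldsymbol\theta)-L(\mathbf x,\boldsymbol\theta^*)\ge\Delta(\boldsymbol\theta)-N\epsilon. \tag{12}$$

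Also $|g_j|\le|\mathscr C_j|$, so $\|\mathbf g\|^2\le\|\mathbf A\mathbf 1\|^2\le N\|\mathbf A\|^2$. By (3), $\gamma\|\mathbf g\|^2\le8N\epsilon$. As projection is nonexpansive,

$$\|\boldsymbol\theta^+-\boldsymbol\theta^*\|^2\le\|\boldsymbol\theta-\boldsymbol\theta^*\|^2-2\gamma\Delta(\boldsymbol\theta)+10\gamma N\epsilon. \tag{13}$$

No optimal price exceeds $\max_i[w_i]_+$, since lowering it to that value would decrease $q_0$. Thus $\|\boldsymbol\theta^{(0)}-\boldsymbol\theta^*\|^2\le mW^2$. With $\epsilon=\sigma/(10N)$, each iteration with $\Delta>\sigma$ reduces the squared distance by at least $\gamma\sigma$. There are at most $mW^2/(\gamma\sigma)$ such iterations before the first one with $\Delta\le\sigma$. ∎

### F. Proof of Lemma V.1

Write all constraints of (1) as $\mathbf B\mathbf x\le\mathbf b$, with slack vector $\mathbf s(\mathbf x)=\mathbf b-\mathbf B\mathbf x$. The multiplier vector $\mathbf y=(\boldsymbol\theta,[\mathbf a]_+,[-\mathbf a]_+)$ satisfies $\mathbf B'\mathbf y=\mathbf w$ and $\mathbf b'\mathbf y=q_0(\boldsymbol\theta)$.

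Fix $\tau>\Delta(\boldsymbol\theta)/\delta$. Put $\hat{\mathbf y}=\min\{\mathbf y,\tau\mathbf 1\}$ and $\hat{\mathbf w}=\mathbf B'\hat{\mathbf y}$. Let $\mathbf x^*$ and $\hat{\mathbf x}$ be optimal vertices for $\mathbf w$ and $\hat{\mathbf w}$, respectively. Then

$$\hat{\mathbf y}'\mathbf s(\hat{\mathbf x})\le\hat{\mathbf y}'\mathbf s(\mathbf x^*)\le\mathbf y'\mathbf s(\mathbf x^*)=\Delta(\boldsymbol\theta).$$

A constraint whose multiplier exceeds $\tau$ therefore has slack less than $\delta$ at $\hat{\mathbf x}$, and hence slack zero. So $\mathbf y-\hat{\mathbf y}$ is complementary to $\hat{\mathbf x}$.

Every entry of $\hat{\mathbf w}$ is at most $(K+1)\tau$. As observed in Sec. VII-E, there is an optimal multiplier vector $\tilde{\mathbf y}$ for $\hat{\mathbf w}$ whose clique prices lie in $[0,(K+1)\tau]$. It too is complementary to $\hat{\mathbf x}$.

The vector $\mathbf y-\hat{\mathbf y}+\tilde{\mathbf y}$ is dual feasible for $\mathbf w$ and complementary to $\hat{\mathbf x}$, so it is optimal. Its clique prices minimize $q_0$ and differ from $\boldsymbol\theta$ by at most $(K+1)\tau$ in each coordinate. The set of minimizers is closed, so we may let $\tau$ decrease to $\Delta(\boldsymbol\theta)/\delta$. ∎

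### G. Proof of Theorem V.2

Consider one stage, with iterates $\boldsymbol\theta_0,\dots,\boldsymbol\theta_T$, and assume that $\Delta(\boldsymbol\theta_0)\le4N\epsilon$. This holds for the first stage because $q_0(\boldsymbol\theta^{(0)})\le mW$. For later stages it follows inductively from (a).

By Lemma V.1, some minimizer of $q_0$ is within distance $4HN\epsilon$ of $\boldsymbol\theta_0$. Summing (13) gives

$$\|\boldsymbol\theta_T-\boldsymbol\theta_0\|\le8HN\epsilon+\sqrt{10T\gamma N\epsilon}. \tag{14}$$

Let $q$ be the dual function of the barrier problem. It is convex, and its gradient $\mathbf 1-\mathbf A\mathbf x$ is $(1/\gamma)$-Lipschitz. We use two standard facts about such functions [21]. The map $\boldsymbol\theta\mapsto\boldsymbol\theta-\gamma\nabla q(\boldsymbol\theta)$ is nonexpansive, and for all $\boldsymbol\theta\ge\mathbf 0$,

$$2\gamma\big(q(\boldsymbol\theta_{n+1})-q(\boldsymbol\theta)\big)\le\|\boldsymbol\theta_n-\boldsymbol\theta\|^2-\|\boldsymbol\theta_{n+1}-\boldsymbol\theta\|^2. \tag{15}$$

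By the first fact, step lengths do not increase. Let $\lambda=\|\boldsymbol\theta_T-\boldsymbol\theta_{T-1}\|$ be the last one. Taking $\boldsymbol\theta=\boldsymbol\theta_n$ in (15) shows that every step reduces $2\gamma q$ by at least $\lambda^2$. Taking $\boldsymbol\theta=\boldsymbol\theta_T$ and summing then gives

$$\frac{T(T-1)}2\lambda^2\le\|\boldsymbol\theta_T-\boldsymbol\theta_0\|^2 .$$

Hence $\lambda\le2\|\boldsymbol\theta_T-\boldsymbol\theta_0\|/T$. By (14) and the choice of $T$,

$$\frac\lambda\gamma\le\frac{16HN}{\nu T}+2\sqrt{\frac{10N}{\nu T}}\le\frac1{4H}.$$

Let $\mathbf g=\nabla q(\boldsymbol\theta_T)$ and

$$\mathbf e=(\boldsymbol\theta_{T-1}-\boldsymbol\theta_T)/\gamma-\nabla q(\boldsymbol\theta_{T-1})+\mathbf g.$$

Nonexpansiveness gives $\|\mathbf e\|\le\lambda/\gamma$. The optimality condition of the last projection is $(\mathbf e-\mathbf g)'(\boldsymbol\theta-\boldsymbol\theta_T)\le0$ for all $\boldsymbol\theta\ge\mathbf 0$. Therefore

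$$\mathbf g'(\boldsymbol\theta_T-\boldsymbol\theta)\le\frac{\|\boldsymbol\theta_T-\boldsymbol\theta\|}{4H}\qquad\text{for all }\boldsymbol\theta\ge\mathbf 0. \tag{16}$$

*(a)* Write $\Delta=\Delta(\boldsymbol\theta_T)$. Applying (12) and (16) to the minimizer supplied by Lemma V.1 gives $\Delta-N\epsilon\le\Delta/4$. Thus $\Delta\le2N\epsilon$.

*(b)* Fix a node $i$. Obtain $\tilde{\mathbf w}$ from $\mathbf w$ by subtracting 1 from $w_i$ if $x_i^*=1$, and adding 1 otherwise. Under $\mathbf w$, every other independent set is lighter than the MWIS by at least 1. Since the polytope is integral, $\mathbf x^*$ remains optimal for $\tilde{\mathbf w}$.

The dual error of $\boldsymbol\theta_T$ for $\tilde{\mathbf w}$ is at most $\Delta+1$. Lemma V.1 gives optimal prices $\tilde{\boldsymbol\theta}$ for $\tilde{\mathbf w}$ within distance $H(\Delta+1)$ of $\boldsymbol\theta_T$. Their optimality implies that, for every $\mathbf x\in[0,1]^N$,

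$$|x_i-x_i^*|=(\tilde{\mathbf w}-\mathbf w)'(\mathbf x-\mathbf x^*)\le\mathbf w'\mathbf x^*-L(\mathbf x,\tilde{\boldsymbol\theta}), \tag{17}$$

where $L$ still uses the weights $\mathbf w$. Take $\mathbf x$ to be the response to $\boldsymbol\theta_T$ with parameter $\epsilon$. By (11) and (16),

$$L(\mathbf x,\tilde{\boldsymbol\theta})=L(\mathbf x,\boldsymbol\theta_T)-\mathbf g'(\boldsymbol\theta_T-\tilde{\boldsymbol\theta})\ge\mathbf w'\mathbf x^*+\Delta-N\epsilon-\frac{\Delta+1}4 .$$

Hence $|x_i-x_i^*|\le N\epsilon+1/4<1/2$. All margins are therefore positive, so identification holds for any barrier parameter used to evaluate $\mathbf x$. ∎

### H. Proof of Theorem V.3

The odd nodes form the only independent set with $k+1$ nodes. It has weight $kW+1$ and is the unique MWIS.

Let edge $j$ join nodes $j$ and $j+1$. Put $u_j=\theta_j$ for even $j$ and $u_j=W-\theta_j$ for odd $j$, with fixed boundary values $u_0=0$ and $u_{2k+1}=1$. Node $i$ has margin $u_i-u_{i-1}$. Identification therefore requires $u_j<1$ for all $1\le j\le2k$.

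With $\eta=\phi-1/2$, the iteration is

$$u_j\ \longmapsto\ u_j+\gamma\big(\eta(u_{j-1}-u_j)+\eta(u_{j+1}-u_j)\big),$$

followed by clipping below at 0 for even $j$ and above at $W$ for odd $j$. Here $\|\mathbf A\|^2\ge8k/(2k+1)\ge3$, so $\gamma\Lambda\le1/3$. The iteration preserves order, and hence preserves $\mathbf u\ge\mathbf 0$. The lower bounds below are all at most $W$, so clipping preserves them.

Suppose that, for some $p\in[W/2,W]$, the coordinates $2\le j\le2k$ satisfy

$$u_j\ge p\quad(j\text{ even}),\qquad u_j\ge h=(W-p)/2\quad(j\text{ odd}).$$

This holds initially with $p=W$. After one iteration, the even coordinates are at least $p-2\gamma\eta(p)\ge p/3$. Since $h\le p/2$, concavity shows that the odd ones in this range are at least

$$h+2\gamma\eta(p-h)\ge h+\gamma\eta(p).$$

The bounds thus persist with $p$ replaced by $p-2\gamma\eta(p)$. Identification is impossible while $p\ge W/2$. When $p$ first falls below $W/2$, we have $u_j\ge W/6$ for $2\le j\le2k$.

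From then on we compare with

$$v_j=M\sin\frac{\pi(j-1)}{2k},\qquad 1\le j\le2k+1,$$

starting from $M=W/6$. This profile vanishes at both ends. For $2\le j\le2k$,

$$\eta(v_{j+1}-v_j)-\eta(v_j-v_{j-1})\ge-\Lambda|v_{j+1}-2v_j+v_{j-1}|\ge-\Lambda\frac{\pi^2}{4k^2}v_j .$$

So $\mathbf u\ge\mathbf v$ persists if $M$ is multiplied at each iteration by $1-\pi^2/(12k^2)\ge e^{-2/k^2}$. Since $v_{k+1}=M$, identification at iteration $n$ requires $(W/6)e^{-2n/k^2}<1$. ∎

### I. Proof of Corollary V.4

The iteration is

$$\mathbf x^+=\operatorname{clip}_{[0,1]}\big(\mathbf x+\tau\mathbf a(\boldsymbol\theta)\big),\qquad
\boldsymbol\theta^+=\big[\boldsymbol\theta+\gamma\big(\mathbf A(2\mathbf x^+-\mathbf x)-\mathbf 1\big)\big]_+ .$$

By [20, Thm. 1], if $\tau\gamma\|\mathbf A\|^2\le1$, then the averages $\bar{\mathbf x},\bar{\boldsymbol\theta}$ of the first $T$ iterates from $(\mathbf x_0,\boldsymbol\theta_0)$ satisfy

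$$L(\mathbf x,\bar{\boldsymbol\theta})-L(\bar{\mathbf x},\boldsymbol\theta)\le\frac1T\left(\frac{\|\mathbf x-\mathbf x_0\|^2}\tau+\frac{\|\boldsymbol\theta-\boldsymbol\theta_0\|^2}\gamma\right)$$

for all $\mathbf x\in[0,1]^N$ and $\boldsymbol\theta\ge\mathbf 0$.

Suppose $\mathbf x_0\in[0,1]^N$ and $\Delta(\boldsymbol\theta_0)\le E$. Choose

$$R=2HE,\qquad \gamma=\frac{R}{\|\mathbf A\|\sqrt N},\qquad \tau=\frac{\sqrt N}{\|\mathbf A\|R},\qquad T=\lceil16\|\mathbf A\|H\sqrt N\rceil=O(N).$$

Maximizing over $\mathbf x$ gives

$$q_0(\bar{\boldsymbol\theta})-L(\bar{\mathbf x},\boldsymbol\theta)\le E/4\qquad\text{whenever }\boldsymbol\theta\ge\mathbf 0,\ \|\boldsymbol\theta-\boldsymbol\theta_0\|\le R. \tag{18}$$

By Lemma V.1, this implies $\Delta(\bar{\boldsymbol\theta})\le E/4$.

Start from the prices in (2), with $E$ the least power of 4 that is at least $mW$. Restart from the averages, dividing $E$ by 4 each time, and stop after the stage with $E=1$. In that stage, for every node $i$, the prices $\tilde{\boldsymbol\theta}$ of (17) can be chosen within distance $H(\Delta(\boldsymbol\theta_0)+1)\le R$ of $\boldsymbol\theta_0$. Then (17) and (18) give $|\bar x_i-x_i^*|\le1/4$. There are $O(\log(NW))$ stages. ∎
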